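\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[On Exact Representation by Semicircular Random Variables]
{On Exact Representation by Matrix-valued Semicircular Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Soltanifar showed that a probability measure with $N$ atoms is the law, in a vector state, of an $N\times N$ matrix-valued semicircular random variable, and is a component of its law in the trace. We study how far both statements can be improved. If the variance may have $r$ Kraus operators, $2\le r\le N^{1/3}$, the least matrix size that represents every such measure is of order $\sqrt{N/r}$. For size $n$ and $2\le r\le n$, the optimal worst-case error in approximating the Cauchy transforms of measures on $[-1,1]$, on a closed disc in the upper half-plane, is $\exp(-\Theta(rn^2))$. In the trace the obstruction is arithmetic: a finitely supported probability measure on the integers is the law of a matrix-valued semicircular random variable if and only if its mean is rational.
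\end{abstract}

\maketitle

\section{Introduction}

Operator-valued semicircular random variables were introduced by Voiculescu~\cite{V} as the limits in the free central limit theorem with amalgamation. Shlyakhtenko~\cite{Sh} identified them as limits of Gaussian band matrices, and Helton, Rashidi Far and Speicher~\cite{HRS} showed that a quadratic equation determines their Cauchy transforms. Much has since been learned about the laws that this equation produces. For an $M_n(\C)$-valued variable whose variance is symmetric with respect to the trace, the masses of the atoms are multiples of $1/n$~\cite{SS,MSY}, and the singularities of the density are studied in~\cite{AEK,K}. Variances without this symmetry arise from operators on trees~\cite{KLW} and are the subject of recent work of Huang, Su and Xu~\cite{HSX}.

The inverse question, which measures occur as laws, was taken up by Soltanifar~\cite{So}. He realized the $n$-th convergent of the continued fraction of a Cauchy transform as a diagonal entry of the Cauchy transform of an $M_n(\C)$-valued semicircular random variable~\cite[Proposition 3.1]{So}. This approximates every compactly supported measure at a geometric rate, and it represents a measure with $N$ atoms exactly in size $N$. He deduced that such a measure is a component, of weight $1/N$, of a law taken in the normalized trace~\cite[Proposition 4.1]{So}. We know of no later improvement of these statements.

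This paper first asks how small the matrices can be. We show that for every $r\ge2$, every measure with $N$ atoms is exactly the law, in a vector state, of a variable of size at most $r+6\sqrt{N/r}$ whose variance has $r$ Kraus operators (Theorem~\ref{th:upper}). Both the positions and the weights are reproduced, and no other mass is created. Thus two Kraus operators reduce the size from $N$ to $O(\sqrt N)$, and more of them reduce it to $O(N^{1/3})$. For $2\le r\le N^{1/3}$ the bound is optimal up to an absolute factor (Corollary~\ref{cor:size}). For $2\le r\le n$ we then find the optimal worst-case rate of approximation of Cauchy transforms in size $n$, for measures on $[-1,1]$ and on a fixed disc. It is $\exp(-\Theta(rn^2))$, against $\exp(-\Theta(n))$ for the continued fraction (Theorem~\ref{th:rate}). The lower bound allows every state and places no restriction on the norm of the variable.

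Our second question is whether ``is a component of'' can be replaced by ``is equal to''. Without trace symmetry the masses of the atoms need not be rational. Nevertheless, if the law in the trace is finitely supported, then its mean is a rational affine combination of its atoms (Theorem~\ref{th:necessary}). For measures on the rationals this is the only obstruction, and there is a similar criterion for centered variables (Theorem~\ref{th:trace}). The condition suffices for all measures with a given finite support exactly when that support lies in an arithmetic progression (Proposition~\ref{pro:comm}).

The construction in Section 3 rests on the converse of Cauchy's interlacing theorem, due to Fan and Pall~\cite{FP}. Its saving of a square root, matched by a count of parameters, is analogous to that of Paterson and Stockmeyer~\cite{PS} for evaluating polynomials. The lower bound for the rate follows Warren's method of counting sign patterns~\cite{W}. The obstruction in Section 4 is a form of Krein's trace formula, and it resembles Arveson's condition on diagonals of operators with finite spectrum~\cite{A}. The rest of the paper consists of preliminaries, a section on representation and approximation in a state, and a section on laws in the trace.

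\section{Preliminaries}

We write $\C^+$ for the open upper half-plane, $\Tr$ for the trace on $M_n(\C)$, and $\tr_n=\frac1n\Tr$. The Cauchy transform of a probability measure $\mu$ on $\R$ is $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$. By Choi's theorem~\cite{C}, a completely positive map on $M_n(\C)$ has the form
\[
\eta(b)=\sum_{k=1}^r a_kba_k^*
\]
with $r\le n^2$. The least possible $r$ is its \emph{Kraus rank}. The variances constructed in~\cite[Section 3]{So} have Kraus rank at most one.

The distribution of an $M_n(\C)$-valued semicircular random variable depends only on its mean and variance, so we may use the following standard model~\cite{Sp}.

\begin{definition}
Let $D=D^*\in M_n(\C)$ and let $\eta$ be as above. Let $\ell_1,\dots,\ell_r$ be the creation operators on the full Fock space over $\C^r$, with vacuum $\Omega$. The \emph{semicircular random variable of size $n$ with mean $D$ and variance $\eta$} is
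\begin{equation}\label{eq:fock}
s=D\otimes1+\sum_{k=1}^r\big(a_k\otimes\ell_k^*+a_k^*\otimes\ell_k\big),
\end{equation}
the expectation $E$ being the compression to $\C^n\otimes\Omega$. It is \emph{centered} if $D=0$.
\end{definition}

There is a compactly supported measure $M_s$, with positive semidefinite values and total mass $1\in M_n(\C)$, such that
\[
G_s(z):=E\big((z-s)^{-1}\big)=\int\frac{dM_s(t)}{z-t}.
\]
The \emph{law of $s$ in a state} $\varphi$ of $M_n(\C)$ is $\varphi\circ M_s$. We denote the law in the trace by $\mu_s=\tr_n\circ M_s$. Adding a zero direct summand to $D$ and to each $a_k$, and extending $\varphi$ by zero, increases the size without changing the law in $\varphi$.

All our constructions are verified by the following theorem~\cite{HRS}.

\begin{theorem}\label{th:hrs}
For each $z\in\C^+$, the matrix $G_s(z)$ is the only $G\in M_n(\C)$ with $\im G$ negative definite and
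\begin{equation}\label{eq:dyson}
\big(z-D-\eta(G)\big)G=1.
\end{equation}
\end{theorem}

Let $X$ be a Hermitian operator on a finite-dimensional Hilbert space $H$, and let $U\subseteq H$ be a subspace. We write $X_U$ and $R_{X,U}(z)$ for the compressions of $X$ and $(z-X)^{-1}$ to $U$. For $z\in\C^+$ the imaginary part of $R_{X,U}(z)$ is negative definite. If $B:U\to U^\perp$ is the off-diagonal block of $X$, the Schur complement formula reads
\begin{equation}\label{eq:schur}
R_{X,U}(z)^{-1}=z-X_U-B^*(z-X_{U^\perp})^{-1}B.
\end{equation}
The possible spectra of compressions were found by Fan and Pall~\cite{FP}.

\begin{theorem}\label{th:fp}
Let $X$ be Hermitian with eigenvalues $\lambda_1\le\dots\le\lambda_d$, and let $0\le c<d$. If $y_1\le\dots\le y_{d-c}$ satisfy $\lambda_i\le y_i\le\lambda_{i+c}$ for all $i$, then they are the eigenvalues of the compression of $X$ to some subspace of codimension $c$.
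\end{theorem}

Finally, we need a bound of Basu, Pollack and Roy~\cite{BPR}.

\begin{theorem}\label{th:bpr}
Let $V\subseteq\R^\kappa$ be the common zero set of finitely many real polynomials of degree at most $d$, and suppose that $\dim V\le p$. Then $L\ge p$ real polynomials of degree at most $d$ take at most
\[
\sum_{j=0}^p\binom Lj4^j\,d(2d-1)^{\kappa-1}\le\Big(\frac{4eL}{p}\Big)^p(2d-1)^\kappa
\]
different vectors of signs on $V$.
\end{theorem}

\section{Representation of the Cauchy Transform in Least Size}

One step of a continued fraction removes one dimension from an operator and leaves an operator that is smaller by one. Our step removes a few more dimensions, chosen so that the remainder is contained in $k$ copies of an operator that is $k$ times smaller. A variance with $k$ Kraus operators can use all these copies while the smaller operator is stored only once.

\begin{lemma}\label{lem:step}
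Let $X$ be Hermitian on a finite-dimensional space $H$, let $W\subseteq H$ be a subspace, and let $k\ge1$. There are a subspace $U\supseteq W$, a Hermitian operator $Y$ on a space $H'$, and linear maps $B_1,\dots,B_k:U\to H'$ such that
\[
\dim U\le\dim W+k-1,\qquad \dim H'\le\frac{\dim H}{k},
\]
and
\[
R_{X,U}(z)^{-1}=z-X_U-\sum_{i=1}^kB_i^*(z-Y)^{-1}B_i\qquad(z\in\C^+).
\]
The spectrum of $Y$ lies in the convex hull of the spectrum of $X$.
\end{lemma}

\begin{proof}
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $X_{W^\perp}$. If $d<k$, take $U=H$ and $H'=\{0\}$. Otherwise put
\[
y_i=\lambda_{k\lceil i/k\rceil}\qquad(1\le i\le d-k+1).
\]
Since $i\le k\lceil i/k\rceil\le i+k-1$, Theorem~\ref{th:fp} gives a subspace $Z\subseteq W^\perp$, of codimension $k-1$ in $W^\perp$, such that $X_Z$ has the eigenvalues $y_i$. Let $U=Z^\perp$ and
\[
Y=\diag\big(\lambda_k,\lambda_{2k},\dots,\lambda_{k\lfloor d/k\rfloor}\big)\quad\text{on }H'=\C^{\lfloor d/k\rfloor}.
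\]
Each diagonal position of $Y$ is used at most $k$ times in the list $(y_i)$. Hence there is an isometry $S:Z\to(H')^{\oplus k}$ with $SX_Z=Y^{\oplus k}S$, and
\[
(z-X_Z)^{-1}=S^*\big((z-Y)^{-1}\big)^{\oplus k}S.
\]
Substitute this in~\eqref{eq:schur}, and let $B_1,\dots,B_k$ be the components of $SB$. The last assertion holds because the $\lambda_i$ are eigenvalues of a compression of $X$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $r\ge2$, and let $\mu$ be a probability measure supported on $N$ points. There are a semicircular random variable $s$ of size
\[
n\le r+6\sqrt{N/r}
\]
and a unit vector $v\in\C^n$ such that
\[
G_\mu(z)=\langle G_s(z)v,v\rangle\qquad(z\in\C^+).
\]
The variance of $s$ is nilpotent and has Kraus rank at most $r$, and $M_s$ is supported in the convex hull of the support of $\mu$.
\end{theorem}

\begin{proof}
Write $\mu=\sum_{i=1}^Nw_i\delta_{x_i}$ and $u=\sqrt{N/r}$. Let $J\ge0$ be the largest integer with $2^J\le\max(1,u/2)$. Put $k_j=2$ for $0\le j<J$, and $k_J=r$. We start from
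\[
H_0=\C^N,\quad X_0=\diag(x_1,\dots,x_N),\quad v=(\sqrt{w_1},\dots,\sqrt{w_N}),\quad W_0=\C v.
\]
For $j=0,\dots,J$ in turn, apply Lemma~\ref{lem:step} to $X_j$, $W_j$ and $k_j$. This gives a subspace $U_j$ with $W_j\subseteq U_j\subseteq H_j$, an operator $X_{j+1}$ on a space $H_{j+1}$, and maps $B_{j,i}:U_j\to H_{j+1}$ for $1\le i\le k_j$. Let $W_{j+1}$ be the sum of the ranges of these maps, and set $B_{j,i}=0$ for $k_j<i\le r$. At the end put $U_{J+1}=H_{J+1}$. Spaces of dimension zero are allowed throughout.

Let $G_j=R_{X_j,U_j}(z)$ and $D_j=(X_j)_{U_j}$. Since $B_{j,i}$ takes its values in $W_{j+1}\subseteq U_{j+1}$, we may regard it as a map into $U_{j+1}$, and then
\begin{equation}\label{eq:chain}
\begin{aligned}
G_j^{-1}&=z-D_j-\sum_{i=1}^rB_{j,i}^*G_{j+1}B_{j,i}\qquad(0\le j\le J),\\
G_{J+1}^{-1}&=z-D_{J+1}.
\end{aligned}
\end{equation}
On $U_0\oplus\dots\oplus U_{J+1}$ define $D=\bigoplus_jD_j$. Let $a_i$ vanish on $U_0$ and map $U_{j+1}$ into $U_j$ by $B_{j,i}^*$. The map $\eta(b)=\sum_{i=1}^ra_iba_i^*$ is nilpotent, because the $a_i$ are strictly block triangular. By~\eqref{eq:chain}, the matrix $G=\bigoplus_jG_j$ satisfies~\eqref{eq:dyson}, and its imaginary part is negative definite. So $G=G_s(z)$ for the variable $s$ with mean $D$ and variance $\eta$. As $v\in U_0$,
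\[
\langle G_s(z)v,v\rangle=\langle(z-X_0)^{-1}v,v\rangle=G_\mu(z).
\]
The poles of $G_s$ are eigenvalues of the $X_j$, which proves the assertion on the support.

It remains to bound $n=\sum_j\dim U_j$. We have $\dim W_0=1$, and for $j<J$,
\[
\dim U_j\le\dim W_j+1,\qquad\dim W_{j+1}\le2\dim U_j.
\]
By induction $\dim W_j\le3\cdot2^j-2$ for $j\le J$. Thus $\dim U_j\le3\cdot2^j$ for $j<J$, and $\dim U_J\le3\cdot2^J+r-3$. Moreover $\dim U_{J+1}\le N/(2^Jr)$. Adding these bounds gives
\[
n\le r+6(2^J-1)+u^2/2^J.
\]
If $u<2$, then $J=0$ and $n\le r+2u$. If $u\ge2$, then $2^J\in[u/4,u/2]$, and on this interval the convex function $6t+u^2/t$ is at most $11u/2$. In both cases $n\le r+6u$.
\end{proof}

The next result shows that a general state, or a variance that is not nilpotent, cannot do essentially better when $r\le N^{1/3}$. We parametrize measures with $N$ atoms by $x_1<\dots<x_N$ and by positive weights $w_1,\dots,w_N$ with sum $1$.

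\begin{proposition}\label{pro:lower}
Suppose that $(r+1)n^2<N$. Then Lebesgue-almost no measure with $N$ atoms is the law, in any state, of a semicircular random variable of size at most $n$ whose variance has Kraus rank at most $r$.
\end{proposition}

\begin{proof}
We may take the size to be $n$ and write the state as $\Tr(\rho\,\cdot)$, where $\rho=\rho^*$ and $\Tr\rho=1$. The data $(D,a_1,\dots,a_r,\rho)$ lie in a real affine space of dimension $(2r+2)n^2-1<2N-1$. By~\eqref{eq:fock}, the moments $\Tr(\rho E(s^j))$ are polynomials in these data. So the attainable vectors of moments of orders $1,\dots,2N-1$ form a null subset of $\R^{2N-1}$.

On the other hand, the map from the positions and weights to these moments is a local diffeomorphism. Indeed, a tangent vector $(\dot x,\dot w)$ in the kernel of its derivative satisfies
\[
\sum_i\big(\dot w_iP(x_i)+w_i\dot x_iP'(x_i)\big)=0
\]
for all polynomials $P$ of degree at most $2N-1$, and so vanishes by Hermite interpolation. The inverse image of a null set is therefore null.
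\end{proof}

Since $r\le\sqrt{N/r}$ when $r\le N^{1/3}$, the two results combine as follows.

\begin{corollary}\label{cor:size}
Let $n(N,r)$ be the least $n$ such that every probability measure supported on $N$ points is the law, in some state, of a semicircular random variable of size at most $n$ whose variance has Kraus rank at most $r$. Then
\[
\sqrt{\frac N{r+1}}\le n(N,r)\le7\sqrt{\frac Nr}\qquad(2\le r\le N^{1/3}).
\]
\end{corollary}

We turn to approximation. Fix a closed disc $K\subset\C^+$ of positive radius, and put
\[
\varepsilon_K(n,r)=\sup_\mu\ \inf_{s,\varphi}\ \max_{z\in K}\big|G_\mu(z)-\varphi(G_s(z))\big|.
\]
Here $\mu$ runs over the probability measures on $[-1,1]$, $s$ over the semicircular random variables of size at most $n$ whose variance has Kraus rank at most $r$, and $\varphi$ over all states. The norm of $s$ is not restricted, so closeness on $K$ gives no control of moments, and the proof of Proposition~\ref{pro:lower} does not apply. We work instead with values of the Cauchy transform, which can be varied independently in the following sense.

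\begin{lemma}\label{lem:cube}
There is a constant $A=A(K)>0$ with the following property. For each $m\ge2$ there are points $z_1,\dots,z_m\in K$ and probability measures $\mu_y$ on $[-1,1]$, indexed by $y\in[0,e^{-Am}]^m$, such that
\[
G_{\mu_y}(z_k)=G_{\mu_0}(z_k)+y_k\qquad(1\le k\le m).
\]
\end{lemma}

\begin{proof}
Let $z_0$ and $\delta$ be the center and radius of $K$. Put $z_k=z_0+\delta k/m$, and $t_i=-1+i/m$ for $0\le i\le2m$. Let $\Pi(z)=\prod_i(z-t_i)$. Given $y\in\R^m$, let $P$ be the polynomial of degree at most $2m-1$ with
\[
P(z_k)=y_k\Pi(z_k),\qquad P(\bar z_k)=y_k\Pi(\bar z_k)\qquad(1\le k\le m).
\]
By uniqueness $P$ has real coefficients. Hence $P/\Pi=\sum_ic_i/(z-t_i)$ with $c_i=P(t_i)/\Pi'(t_i)$ real. Also $\sum_ic_i=0$, because $P/\Pi=O(z^{-2})$ at infinity.

The inequality $i!\,j!\ge\big((i+j)/(2e)\big)^{i+j}$ gives
\[
|\Pi'(t_i)|\ge e^{-2m},\qquad\prod_{j\ne k}|z_k-z_j|\ge\Big(\frac{\delta}{4e}\Big)^{m-1}.
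\]
Furthermore $|z_k-\bar z_j|=|\bar z_k-z_j|\ge2\im z_0$, and the distances $|t_i-z_k|$ are bounded in terms of $K$. Lagrange's formula now yields $|c_i|\le C^m\max_k|y_k|$ with $C=C(K)$. Choose $A>0$ so that $C^me^{-Am}\le1/(2m+1)$ for all $m\ge2$. Then
\[
\mu_y=\sum_{i=0}^{2m}\Big(\frac1{2m+1}+c_i\Big)\delta_{t_i}
\]
is a probability measure for $y\in[0,e^{-Am}]^m$, and $G_{\mu_y}-G_{\mu_0}=P/\Pi$.
\end{proof}

\begin{theorem}\label{th:rate}
There are constants $c,C>0$, depending only on $K$, such that
\[
e^{-Crn^2}\le\varepsilon_K(n,r)\le Ce^{-crn^2}\qquad(2\le r\le n).
\]
The lower bound holds for all $n,r\ge1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Gauss quadrature~\cite[Section 3.4]{Sz} gives a probability measure $\mu_N$ on $[-1,1]$, supported on at most $N$ points, with the same moments as $\mu$ up to order $2N-1$. If $\mu$ itself is supported on at most $N$ points, we take $\mu_N=\mu$. Write $z=(w+w^{-1})/2$ with $|w|>1$. In terms of the Chebyshev polynomials,
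\[
\frac1{z-t}=\frac2{w-w^{-1}}\Big(1+2\sum_{j\ge1}w^{-j}T_j(t)\Big)\qquad(-1\le t\le1).
\]
Since $|w|$ is bounded away from $1$ for $z\in K$, we get $|G_\mu-G_{\mu_N}|\le C_1e^{-c_1N}$ on $K$, with constants depending only on $K$.

Suppose that $n\ge12$. Put $r'=\min(r,\lfloor n/2\rfloor)$ and $N=\lfloor r'n^2/144\rfloor$. Then $r'\ge\max(2,r/3)$, $N\ge rn^2/864$, and $r'+6\sqrt{N/r'}\le n$. By Theorem~\ref{th:upper}, $\mu_N$ is one of the competing laws. The finitely many cases with $n<12$ are absorbed in $C$.

\emph{Lower bound.} Put $p=(2r+2)n^2$ and $m=2p$, and take $z_1,\dots,z_m$ from Lemma~\ref{lem:cube}. As before, we may take the size to be $n$. Let $\theta=(D,a_1,\dots,a_r,\rho)\in\R^p$, where $D$ and $\rho$ are arbitrary Hermitian matrices. For $1\le k\le m$, introduce a Hermitian matrix $F_k$ and a lower triangular matrix $L_k$ with real diagonal, and set
\[
\Gamma_k=F_k-iL_kL_k^*.
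\]
The total number of real variables is $\kappa=p+2mn^2\le5pn^2$. Let $V\subseteq\R^\kappa$ be defined by the equations
\[
\big(z_k-D-\eta(\Gamma_k)\big)\Gamma_k=1\qquad(1\le k\le m),
\]
whose real and imaginary parts have degree at most $6$.

At a point of $V$ we have $\im\Gamma_k\le0$, and therefore
\[
\im\Gamma_k^{-1}=\im z_k-\eta(\im\Gamma_k)\ge\im z_k.
\]
So $\im\Gamma_k$ is negative definite, and $\Gamma_k=G_s(z_k)$ by Theorem~\ref{th:hrs}, where $s$ is the variable given by $\theta$. A positive definite matrix has exactly $2^n$ factorizations $LL^*$ of the prescribed form. Hence the projection of $V$ to $\R^p$ is onto and has finite fibers, so $\dim V=p$.

Let $Q=11^{7n^2}$ and $h=e^{-Am}/Q$. Consider the polynomials
\[
f_k=\re\big(\Tr(\rho\Gamma_k)-G_{\mu_0}(z_k)\big)\qquad(1\le k\le m),
\]
which have degree at most $3$. By Theorem~\ref{th:bpr}, the $mQ$ polynomials $f_k-jh$, with $1\le k\le m$ and $1\le j\le Q$, take at most
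\[
(8eQ)^p\,11^{5pn^2}<Q^{2p}=Q^m
\]
vectors of signs on $V$. Divide $[0,e^{-Am}]^m$ into $Q^m$ cubes of side $h$. Points in the interiors of different cubes give different vectors of signs. Thus the interior of some cube contains no value of $(f_1,\dots,f_m)$ on $V$. Let $y$ be its center. For every competing $s$ and $\varphi$, there is then an index $k$ with
\[
\big|G_{\mu_y}(z_k)-\varphi(G_s(z_k))\big|\ge\frac h2=\frac12\,e^{-4A(r+1)n^2}\,11^{-7n^2}.
\]
The right side is at least $e^{-Crn^2}$ for a suitable $C=C(K)$.
\end{proof}

\begin{remarks}
(i) The convergents used in~\cite{So} converge only geometrically in general. For the arcsine law on $[-1,1]$, the error of the $n$-th convergent is $4/\big((w-w^{-1})(w^{2n}+1)\big)$, with $w$ as above.

(ii) Giving up trace symmetry is essential in Theorem~\ref{th:upper}. If $\eta$ is symmetric with respect to the trace, then $s$ has the distribution of a self-adjoint $n\times n$ linear pencil in free semicircular variables. Every atom of $\mu_s$ then has mass in $\frac1n\mathbb Z$~\cite{SS}. An atom of the law in any state is also an atom of $\mu_s$, so $N$ atoms require $n\ge N$.

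(iii) We do not determine the order of $n(N,r)$ for $r=1$, or for $r$ much larger than $N^{1/3}$. When the Kraus rank is unrestricted, the results above place the least size between $(N/2)^{1/4}$ and $7N^{1/3}+1$.
\end{remarks}

\section{Finitely Supported Distributions in the Trace}

In this section the state is the normalized trace, and we ask which finitely supported measures are equal to some $\mu_s$. We begin with necessary conditions. The first one complements~\cite[Theorem 4.1]{So}, according to which a centered variable with nilpotent variance has an atom.

\begin{theorem}\label{th:necessary}
Let $s$ be a semicircular random variable of size $n$ with variance $\eta$, and suppose that $\mu_s$ has finite support $\Lambda=\{x_1,\dots,x_N\}$.
\begin{enumerate}
\item[(i)] We have $\eta^N=0$.
\item[(ii)] There are integers $k_j$, with $|k_j|\le n$ and $\sum_jk_j=n$, such that
\[
\int t\,d\mu_s(t)=\frac1n\sum_{j=1}^Nk_jx_j.
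\]
\item[(iii)] If $s$ is centered, then $\mu_s$ is symmetric, $0\in\Lambda$, and
\[
\int t^2\,d\mu_s(t)=\frac1{2n}\sum_{j=1}^Nk_jx_j^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\tr_n$ is faithful, $M_s$ is supported on $\Lambda$.

(i) Let $P(t)=\prod_j(t-x_j)$. Then $E(P(s)^2)=\int P^2dM_s=0$, so $P(s)(v\otimes\Omega)=0$ for every $v\in\C^n$. By~\eqref{eq:fock}, the component of this vector in tensor degree $N$ is
\[
\sum_{i_1,\dots,i_N}a_{i_1}^*\cdots a_{i_N}^*v\otimes\ell_{i_1}\cdots\ell_{i_N}\Omega.
\]
The vectors $\ell_{i_1}\cdots\ell_{i_N}\Omega$ are orthonormal. So every product of $N$ Kraus operators vanishes, and $\eta^N=0$.

(ii) Both $G_s(z)$ and $G_s(z)^{-1}=z-D-\eta(G_s(z))$ are rational functions whose finite poles are simple and lie in $\Lambda$. Hence $\det G_s$ has no zeros or poles in $\C\setminus\Lambda$, and those in $\Lambda$ have order at most $n$. As $zG_s(z)\to1$ at infinity,
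\[
\det\big(zG_s(z)\big)=\prod_{j=1}^N(1-x_j/z)^{-k_j},\qquad|k_j|\le n,\quad\sum_jk_j=n.
\]
Taking logarithms for large $z$ gives
\begin{equation}\label{eq:log}
\Tr\log\Big(1+\frac Dz+\frac{E(s^2)}{z^2}+\cdots\Big)=\frac1z\sum_jk_jx_j+\frac1{2z^2}\sum_jk_jx_j^2+\cdots.
\end{equation}
The coefficient of $1/z$ on the left is $\Tr D=n\int t\,d\mu_s$.

(iii) If $D=0$, the odd moments of~\eqref{eq:fock} vanish. So $M_s$ is symmetric and $G_s$ is odd. If $0\notin\Lambda$, then $G_s(0)=0$, which contradicts~\eqref{eq:dyson} continued to $z=0$. The last formula follows from the coefficient of $1/z^2$ in~\eqref{eq:log}.
\end{proof}

For the converse we need a block whose weights vary continuously while its poles, and those of its inverse, stay fixed.

\begin{lemma}\label{lem:block}
Let $a<b<c$ and $\theta\in[0,1]$. Write $b=\lambda a+(1-\lambda)c$, and put $\Delta=\lambda\delta_a-\delta_b+(1-\lambda)\delta_c$. There is a $2\times2$ function $g(z)=\int(z-t)^{-1}dM(t)$, where $M$ is a positive matrix measure on $\{a,b,c\}$ of total mass $1$, such that
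\[
\Tr\circ M=\delta_a+\delta_c-\theta\Delta,\qquad g(z)^{-1}=z-D_0-\frac{\xi\xi^*}{z-b}
\]
for some Hermitian $D_0$ and some $\xi\in\C^2$. If $a\ge0$, then $D_0\ge\xi\xi^*/b$.
\end{lemma}

\begin{proof}
Let $X=\diag(a,b,c)$ and $u=\big(\sqrt{\theta\lambda},\sqrt{1-\theta},\sqrt{\theta(1-\lambda)}\big)$. This is a unit vector with $\langle Xu,u\rangle=b$. Take $g=R_{X,u^\perp}$. The masses of $\Tr\circ M$ at $a,b,c$ are $1-u_1^2$, $1-u_2^2$, $1-u_3^2$, which gives the first formula. The second is~\eqref{eq:schur}. If $a\ge0$, then $X\ge0$ and $b>0$, so the Schur complement $D_0-\xi\xi^*/b$ is positive semidefinite.
\end{proof}

\begin{theorem}\label{th:trace}
Let $\mu$ be a probability measure whose support is a finite subset of $\Q$.
\begin{enumerate}
\item[(i)] There is a matrix-valued semicircular random variable $s$ with $\mu_s=\mu$ if and only if the mean of $\mu$ is rational. In that case $s$ can be chosen with $\eta^2=0$.
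\item[(ii)] There is a centered one if and only if $\mu$ is symmetric, has an atom at $0$, and has a rational second moment. In that case $s$ can be chosen with $\eta^3=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary by Theorem~\ref{th:necessary}.

(i) Let $x_1<\dots<x_N$ be the atoms of $\mu$, and suppose that its mean is rational. The case $N=1$ is trivial, so let $N\ge2$. For $1<j<N$, let $\Delta_j$ be the signed measure of Lemma~\ref{lem:block} for the triple $x_{j-1},x_j,x_{j+1}$. These $N-2$ measures have mass zero and first moment zero. They are linearly independent, since their leftmost atoms are distinct. So they form a basis of the space of all such signed measures on $\{x_1,\dots,x_N\}$.

Put $\epsilon=\frac14\min_i\mu(\{x_i\})$. The measures
\[
\nu=\mu+\sum_{1<j<N}t_j\Delta_j\qquad(0<t_j<\epsilon)
\]
form a nonempty open subset of the affine space of signed measures on $\{x_1,\dots,x_N\}$ with mass $1$ and the same mean as $\mu$. This affine space is defined by linear equations with rational coefficients, so its rational points are dense. Fix such a $\nu$ with rational weights $\nu_i=\nu(\{x_i\})$, and note that $\nu_i\ge3\epsilon$.

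Choose an integer $n\ge3/\epsilon$ such that all the $n\nu_i$ are integers, and let $T=\lceil n\epsilon\rceil$. Then $n\nu_i\ge2T+1$. We form a block diagonal function $G(z)$ from the following blocks.
\begin{itemize}
\item For each $1<j<N$, take $T$ copies of the block $g_j$ given by Lemma~\ref{lem:block} for $x_{j-1},x_j,x_{j+1}$ and $\theta=nt_j/T\in[0,1]$. Denote its data by $D_j$ and $\xi_j$.
\item For each $1\le i\le N$, take $n\nu_i-c_iT\ge1$ scalar blocks $1/(z-x_i)$. Here $c_i\le2$ is the number of indices $1<j<N$ with $|j-i|=1$.
\end{itemize}
The function $\Tr G$ is the Cauchy transform of $n\nu-n\sum_jt_j\Delta_j=n\mu$. In particular $G$ has size $n$, and $\tr_nG=G_\mu$.

For each $i$, fix one scalar block at $x_i$, and let $\beta_i(b)$ be the corresponding diagonal entry of $b\in M_n(\C)$. Let $D$ be block diagonal, equal to $D_j$ on each copy of $g_j$ and to $x_i$ on each scalar block at $x_i$. Let $\eta(b)$ be block diagonal, equal to $\beta_j(b)\,\xi_j\xi_j^*$ on each copy of $g_j$ and to $0$ on the scalar blocks. Then $\eta$ is completely positive and $\eta^2=0$. Since $\beta_j(G(z))=1/(z-x_j)$, the function $G$ satisfies~\eqref{eq:dyson}. Its imaginary part is negative definite, so Theorem~\ref{th:hrs} gives $\mu_s=\mu$.

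(ii) Let $\tilde\mu$ be the image of $\mu$ under $t\mapsto t^2$. Its atoms $0=x_1<\dots<x_N$ and its mean are rational. Let $G$ be the function constructed in (i) for $\tilde\mu$, and put $\hat G(z)=zG(z^2)$. For $x\ge0$ we have
\[
\frac z{z^2-x}=\frac12\Big(\frac1{z-\sqrt x}+\frac1{z+\sqrt x}\Big).
\]
Hence $\im\hat G$ is negative definite on $\C^+$, and $\tr_n\hat G=G_\mu$ because $\mu$ is symmetric. We have $\beta_1(\hat G)=1/z$ and $\beta_j(\hat G)=z/(z^2-x_j)$. The inverses of the scalar blocks of $\hat G$ are $z-x_i/z$, and the inverses of its $2\times2$ blocks are
\[
z-\frac1z\Big(D_j-\frac{\xi_j\xi_j^*}{x_j}\Big)-\frac z{z^2-x_j}\cdot\frac{\xi_j\xi_j^*}{x_j}.
\]
Define $\eta(b)$ to be block diagonal, equal to $x_i\beta_1(b)$ on each scalar block at $x_i$, and to
\[
\beta_1(b)\Big(D_j-\frac{\xi_j\xi_j^*}{x_j}\Big)+\beta_j(b)\frac{\xi_j\xi_j^*}{x_j}
\]
on each copy of $g_j$. By the last assertion of Lemma~\ref{lem:block}, $\eta$ is completely positive. Since $\beta_1\circ\eta=0$, we get $\beta_j\circ\eta^2=0$ for all $j$, and so $\eta^3=0$. Finally, $\hat G$ satisfies~\eqref{eq:dyson} with $D=0$, and Theorem~\ref{th:hrs} completes the proof.
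\end{proof}

Up to an affine change of variable, the assumption on the support in part (i) cannot be weakened.

\begin{proposition}\label{pro:comm}
For a set $\Lambda=\{x_1<\dots<x_N\}$ with $N\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every probability measure with support $\Lambda$ whose mean is a rational affine combination of $x_1,\dots,x_N$ equals $\mu_s$ for some matrix-valued semicircular random variable $s$.
\item[(b)] The set $\Lambda$ lies in an arithmetic progression.
\end{enumerate}
\end{proposition}

\begin{proof}
For real $\alpha,\beta$, the variable $\alpha s+\beta$ is semicircular with mean $\alpha D+\beta$ and variance $\alpha^2\eta$. So we may assume that $x_1=0$ and $x_N=1$. Then (b) says that $\Lambda\subset\Q$, and this implies (a) by Theorem~\ref{th:trace}.

Conversely, suppose that some $x_i$ is irrational. Choose a $\Q$-linear functional $\psi$ on the rational span of $\Lambda$ with $\psi(1)=0$ and $\psi(x_i)=1$. By Theorem~\ref{th:necessary}(ii), the mean $m$ of any $\mu_s$ with support $\Lambda$ satisfies $|\psi(m)|\le\sum_j|\psi(x_j)|$. Take an integer $L>\sum_j|\psi(x_j)|$, and let $m'$ be the fractional part of $Lx_i$. Since $0<m'<1$, it is the mean of a probability measure with support $\Lambda$. Since $x_1=0$, it is a rational affine combination of points of $\Lambda$. But $\psi(m')=L$, so (a) fails.
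\end{proof}

\begin{remarks}
(i) For every $0<p<\frac12$, the measure $p\delta_{-1}+(1-2p)\delta_0+p\delta_1$ equals some $\mu_s$. The variable $s$ can be taken centered exactly when $p$ is rational. Speicher's example, recorded in the introduction of~\cite{So}, is the case $p=\frac14$.

(ii) On a given finite set with at least two points, Theorem~\ref{th:necessary}(ii) allows only countably many means. So almost no probability measure on that set equals any $\mu_s$, although each is a component of one by~\cite[Proposition 4.1]{So}.

(iii) For supports that do not lie in an arithmetic progression, we do not have a complete description of the measures $\mu_s$.
\end{remarks}

\end{document}
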